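# Joint Factorization of Tiny Sketches: Recovery at the Parameter Count under Kruskal's Condition with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—Divide-and-conquer methods compress a large tensor into small sketches and rely on each sketch having a unique decomposition, which forces the sketches to grow with the rank. We show that joint factorization does not need this. Let an $I\times J\times K$ tensor of rank $F$ have Kruskal ranks summing to at least $2F+900L^2$, and take $T$ sketches of size $L\times L\times L$ with continuously distributed compression matrices. Almost surely, the sketches determine the tensor among complex tensors of rank at most $F$ if $TL^3>F(I+J+K-2)$, and fail to do so if $TL^3<F(I+J+K-2)$. Under an analogous margin, the parameter count is also the threshold for block term decomposition with all three modes compressed. For cubical tensors with well-conditioned factors of full column rank, Gaussian sketches and Gaussian noise, we give an estimator whose error is the least possible from any $TL^3$ linear measurements, up to a constant factor and exponentially small terms. The results are information-theoretic; no polynomial-time algorithm is claimed.

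## 1 Introduction

Data indexed by three or more attributes are conveniently stored as tensors, and low-rank tensor models are now standard in signal processing, chemometrics and data mining [2]. Much of their appeal comes from identifiability. Under Kruskal's condition [3], the canonical polyadic decomposition (CPD) is unique, so its factors can be interpreted.

Several methods handle large tensors by splitting the work. PARCUBE [4] factors sampled subtensors. PARACOMP [5] factors sketches obtained by multiplying each mode by a dense random matrix, and has identifiability guarantees. ParaSketch, due to Yang, Zamzam and Sidiropoulos [1], lowers the cost of compression with randomized Hadamard transforms.

The guarantees in [1], [5] require every sketch to be identifiable by itself. For rank $F$, Kruskal's condition then calls for a side $L$ of order $F$. A side of order $\sqrt F$ is enough when the factor matrices have full column rank [6], and a parameter count shows that nothing smaller can work. Adding replicas does not relax this limit.

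Yang et al. also tried fitting one set of factors to all sketches at once. In their experiments, this *joint factorization* tolerated higher rank and more noise than the parallel method, but it came with no analysis. What do the sketches know together that none of them knows alone? We obtain the following answers.

- *Identifiability.* If Kruskal's condition holds with a margin of order $L^2$, sketches with continuously distributed compression matrices determine the tensor once their total number of entries exceeds its number of parameters. Over the complex numbers, fewer entries than parameters never suffice (Theorem 3). A constant margin is enough for $2\times2\times2$ sketches, however large the rank.
- *Accuracy.* For cubical tensors with well-conditioned factors of full column rank, in Gaussian noise, Gaussian sketches of any side are as accurate as any linear compression of the same total size. This holds up to constants and exponentially small terms (Theorems 4 and 5).
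- *Block terms.* If the third factor has full column rank and a similar margin holds, the parameter count is also the threshold for rank-$(R,R,1)$ decompositions (Theorem 6). Both coupled modes may be compressed, even below $R$. Compression of both was left outside the recovery method of [1].

Recovery near the parameter count is known for generic linear measurements of algebraic models [7] and for dense subgaussian measurements of CPD models [8]. Tensor-structured embeddings are studied in [9], [10]. The difficulty here is that the $L^3$ entries of a sketch share only $3L$ random vectors. This dependence can cost a factor of order $L$ (Remarks 1 and 2), and the task is to show when it costs nothing. Closest in spirit are the uniqueness results for coupled decompositions with a common factor [11] and for regularly sampled subtensors [12], which concern different observation patterns.

We close by noting a limitation. A fully observed tensor satisfying Kruskal's condition can now be decomposed in polynomial time [13], whereas our estimator uses exhaustive search. Our results also do not cover Hadamard sketches.

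**Notation.** Tensors are calligraphic and are viewed as trilinear forms $\mathcal Z(u,v,w)$, without conjugation. A dot marks a free mode, and $\circ$ is the outer product. For real $\mathcal Z$, the spectral norm $\|\mathcal Z\|$ is the maximum of $\mathcal Z(u,v,w)$ over unit vectors, $\|\mathcal Z\|_{\rm u}$ is the largest operator norm of its three matricizations, and $\|\mathcal Z\|_F$ is the Frobenius norm. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend at most on the conditioning parameter $\kappa$ of Section 3.2.

## 2 Background

### 2.1 CPD and its uniqueness property

We write $[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f$. The Kruskal rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are independent. We call
$$\mu=k_A+k_B+k_C-2F \tag{1}$$
the *margin*. Each Kruskal rank lies between $\mu$ and $F$.

**Theorem 1** (Kruskal [3]). If $\mu\ge2$, then $[\![A,B,C]\!]$ has rank $F$ and its rank-one terms are unique.

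This holds over any field [14]. A finite multiset of nonzero vectors *splits* if it can be partitioned into two nonempty parts whose spans meet only in zero.

**Theorem 2** (Lovitz and Petrov [14, Corollary 10]). Suppose $m\ge2$ nonzero rank-one tensors do not split, and their factors span spaces of dimensions $d_1,d_2,d_3$. Then $m\ge d_1+d_2+d_3-1$.

### 2.2 Block term decomposition

A rank-$(R,R,1)$ block term decomposition (BTD) [15] has the form
$$\mathcal X=\sum_{f=1}^F (A_fB_f^{\mathsf T})\circ c_f, \tag{2}$$
where $A_f$ and $B_f$ have $R$ columns. The $k'$-rank $k'_A$ of $A=[A_1,\dots,A_F]$ is the largest $k$ such that any $k$ blocks together have independent columns.

### 2.3 Compressed tensor factorization

For $U_t\in\mathbb R^{L\times I}$, $V_t\in\mathbb R^{M\times J}$ and $W_t\in\mathbb R^{N\times K}$, let $S_t$ be the linear map
$$S_t([\![A,B,C]\!])=[\![U_tA,V_tB,W_tC]\!].$$
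Given sketches $\mathcal Y_t=S_t(\mathcal X)$, the joint factorization problem of [1] is
$$\min_{A',B',C'}\ \sum_{t=1}^T\big\|\mathcal Y_t-S_t([\![A',B',C']\!])\big\|_F^2. \tag{3}$$

**Definition 1.** The sketches *determine* $\mathcal X$ if no other complex tensor of rank at most $F$ has the same sketches.

In that case every global minimizer of (3) represents $\mathcal X$. Throughout, we put
$$\ell=\min(L,M,N),\qquad P=LMN/\ell .$$
Thus $P=L^2$ for cubical sketches.

### 2.4 Slice rank and deficiency

The *slice rank* $\operatorname{sr}(\mathcal Z)$ is the least total dimension of complex subspaces $\Lambda_1,\Lambda_2,\Lambda_3$ such that $\mathcal Z$ vanishes on $\Lambda_1^\perp\times\Lambda_2^\perp\times\Lambda_3^\perp$. Equivalently, $\mathcal Z$ becomes zero when each mode $i$ is reduced modulo $\Lambda_i$.

We count parameters by transcendence degree. For a subfield $\Bbbk\subset\mathbb C$ and $x\in\mathbb C^m$, write $\operatorname{td}(x/\Bbbk)$ for the transcendence degree of $\Bbbk(x)$ over $\Bbbk$. The *deficiency* of $x$ is
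$$\operatorname{def}(x/\Bbbk)=m-\operatorname{td}(x/\Bbbk).$$
A point on a variety of codimension $d$ defined over $\Bbbk$ has deficiency at least $d$. Additivity of transcendence degree gives
$$\operatorname{def}(x,y/\Bbbk)=\operatorname{def}(x/\Bbbk)+\operatorname{def}(y/\Bbbk(x))\ge \operatorname{def}(x/\Bbbk)+\operatorname{def}(y/\Bbbk), \tag{4}$$
$$\operatorname{def}(x/\Bbbk(y))\le \operatorname{def}(x/\Bbbk)+\operatorname{td}(y/\Bbbk). \tag{5}$$

## 3 Proposed approach: joint factorization for CPD

Section 3.1 gives the threshold for exact recovery, and Section 3.2 combines noisy sketches. Section 3.3 shows that the resulting error is optimal and compares it with separate factorization. Proofs are in the appendix.

### 3.1 Identifiability from tiny sketches

**Theorem 3** (main result). Let $\mathcal X=[\![A,B,C]\!]\in\mathbb R^{I\times J\times K}$ satisfy
$$k_A+k_B+k_C\ge 2F+900P, \tag{6}$$
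and put $D=F(I+J+K-2)$. Draw the entries of all compression matrices from a jointly absolutely continuous distribution. Then the following hold almost surely.

1. If $TLMN>D$, the sketches determine $\mathcal X$, and hence its factors up to permutation and scaling.
2. If $TLMN<D$, they do not. When $A,B,C$ have full column rank, another *real* tensor of rank at most $F$ has the same sketches.

The factors need not be random or generic. We leave the case $TLMN=D$ open and have not optimized the constant in (6).

**Remark 1** (Some margin is necessary). Take $n\times n\times n$ tensors and cubical sketches. Let $A,B$ have full column rank, and let $C$ have rank and Kruskal rank $\mu\ge2$. The rank-$F$ tensors whose third factors lie in the range of $C$ have at least $2nF$ parameters. A sketch imposes at most $\mu L^2$ independent equations on them. The count in Appendix D therefore shows that $T\ge 2nF/(\mu L^2)$ is necessary. This exceeds $D/L^3$ when $\mu<2L/3$.

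**Remark 2** (The tensor must be fixed first). Suppose $F\le n$ and $TL^2<nF$. The complex matrices of rank at most $F$ form a cone of dimension at least $nF$. Some nonzero $H$ in this cone therefore satisfies $V_tHW_t^{\mathsf T}=0$ for all $t$. Write $H=B\operatorname{diag}(x)C^{\mathsf T}$ with $B,C$ of full column rank. Then $[\![A,B,C]\!]$ and $[\![A+ux^{\mathsf T},B,C]\!]$ have the same sketches for all $A$ and $u$. A guarantee for all such complex tensors at once thus needs at least $L/3$ times the parameter count.

Large sketches contain small ones, which gives the order of the threshold for every side.

**Corollary 1.** Fix $\gamma>0$. Let $I=J=K=n$, $L=M=N\le n$ and $\mu\ge\max(2,\gamma F)$. For sketches drawn as in Theorem 3, the least number that almost surely determines $\mathcal X$ is
$$T_0=\frac nL+\frac{nF}{L^3}, \tag{7}$$
up to factors depending only on $\gamma$.

Theorem 3 rests on two lemmas. The first says that a sketch imposes its full number of constraints, except on tensors of small slice rank.

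**Lemma 1.** Let $\mathcal Z$ have entries in $\Bbbk\subset\mathbb C$ and slice rank $s\ge1$. Suppose that its sketch by complex matrices $U,V,W$ is zero. Then
$$\operatorname{def}(U,V,W/\Bbbk)\ge\begin{cases}LMN,& s\ge 8P,\\ \ell s/128,& s<8P.\end{cases}$$

The second is a version of Kruskal's theorem modulo slices. It says that few competitors differ from $\mathcal X$ by a tensor of small slice rank.

**Lemma 2.** Let $\Bbbk_0=\mathbb Q(A,B,C)$. Let $\mathcal X'$ be a complex tensor of rank at most $F$, and put $s=\operatorname{sr}(\mathcal X-\mathcal X')$. If $\mu\ge12s+4$, then $\operatorname{td}(\mathcal X'/\Bbbk_0)\le 7sD/\mu$.

### 3.2 Combining noisy sketches

For the rest of Section 3, let $I=J=K=n$, $L=M=N\le n$ and $F\le n$. The compression matrices have independent $\mathcal N(0,1/L)$ entries. Let $\mathsf M_\kappa$ be the set of real tensors $[\![A,B,C]\!]$ whose three factor matrices have all singular values in $[1/\kappa,\kappa]$. We observe
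$$\mathcal Y_t=S_t(\mathcal X+\mathcal E),\qquad \mathcal X\in\mathsf M_\kappa,$$
where $\mathcal E$ is any tensor independent of the compression matrices. Define the norm
$$\nu(\mathcal Z)=\|\mathcal Z\|+\frac{\|\mathcal Z\|_{\rm u}}{\sqrt L}+\frac{\|\mathcal Z\|_F}{L}.$$

A coarse estimate is available for every tensor. It uses medians of means, in the manner of [16].

**Lemma 3.** From $T\ge n/L$ sketches of any fixed real tensor $\mathcal Z$, one can compute $\widehat{\mathcal Z}$ such that, with probability at least $1-e^{-n}$,
$$\|\widehat{\mathcal Z}-\mathcal Z\|\lesssim \nu(\mathcal Z)\sqrt{n/(TL)}.$$

To refine it, fix $\mathcal X_0=[\![A_0,B_0,C_0]\!]\in\mathsf M_\kappa$. Let $a_f^*$ be the columns of $A_0(A_0^{\mathsf T}A_0)^{-1}$, and define $b_f^*,c_f^*$ likewise. Let $\Phi(\mathcal Z)$ be the vector that stacks
$$\mathcal Z(\cdot,b_f^*,c_f^*),\quad \mathcal Z(a_f^*,\cdot,c_f^*),\quad \mathcal Z(a_f^*,b_f^*,\cdot),\qquad f=1,\dots,F.$$
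Put $\mathsf C=\{\mathcal Z\in\mathsf M_\kappa:\|\mathcal Z-\mathcal X_0\|\le\varepsilon\}$.

**Lemma 4.** If $\varepsilon$ is small enough in terms of $\kappa$, then all $\mathcal Z',\mathcal Z''\in\mathsf C$ satisfy
$$\|\mathcal Z'-\mathcal Z''\|_F\lesssim\|\Phi(\mathcal Z'-\mathcal Z'')\|_2. \tag{8}$$
Moreover, every fixed $\mathcal Z$ satisfies
$$\mathbb E\|\Phi(S_t^*S_t\mathcal Z)\|_2^2\lesssim\min\Big\{T_0\|\mathcal Z\|_F^2,\ \frac{nF}{L}\nu(\mathcal Z)^2\Big\}. \tag{9}$$

Algorithm 1 uses fresh data in each round, as is common in low-rank recovery [17]. The constant $\lambda$ depends only on $\kappa$. If $T$ is below a sufficiently large constant times $T_0$, the algorithm simply returns an arbitrary element of $\mathsf M_\kappa$.

> **Algorithm 1** Joint combining procedure
>
> **Input:** the sketches, their compression matrices, $F$ and $\kappa$. **Output:** $\widehat{\mathcal X}$.
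>
> 1. Form three disjoint parts of $\lfloor T/3\rfloor$ sketches.
> 2. Apply Lemma 3 to the first part. Let $\mathcal X_0\in\mathsf M_\kappa$ be nearest to the result in spectral norm, and form $\Phi$ and $\mathsf C$.
> 3. Cut the second part into batches of $\lceil\lambda T_0\rceil$ sketches, discarding any remainder. Use the whole third part as the last batch.
> 4. For batches $j=0,1,\dots$, let $\mathcal G_j$ be the batch average of $\mathcal X_j+S_t^*(\mathcal Y_t-S_t\mathcal X_j)$. Let $\mathcal X_{j+1}$ minimize $\|\Phi(\mathcal Z-\mathcal G_j)\|_2$ over $\mathcal Z\in\mathsf C$.
> 5. Return the last iterate.

**Theorem 4.** There is $\theta>0$, depending only on $\kappa$, such that for every $\mathcal X\in\mathsf M_\kappa$ and every fixed $\mathcal E$,
$$\frac1F\,\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2\lesssim\|\mathcal E\|^2+\frac{n\,\nu(\mathcal E)^2}{TL}+e^{-\theta T/T_0}+e^{-n}. \tag{10}$$
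If $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries, then
$$\frac1F\,\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2\lesssim\min\Big\{1,\ \sigma^2n\Big(1+\frac{n^3}{TL^3}\Big)\Big\}+e^{-\theta T/T_0}+e^{-n}. \tag{11}$$

Since $\|\mathcal X\|_F^2$ is of order $F$, these are bounds on the relative error.

### 3.3 Sample complexity analysis

No other linear compression improves the first term of (11).

**Theorem 5.** Let $\mathcal E$ have independent $\mathcal N(0,\sigma^2)$ entries. Take any $m$ linear measurements of $\mathcal X+\mathcal E$, chosen independently of $\mathcal X$ and $\mathcal E$. Every estimator based on them satisfies
$$\sup_{\mathcal X\in\mathsf M_2}\frac1F\,\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2\gtrsim\min\Big\{1,\ \sigma^2n\Big(1+\frac{n^3}{m}\Big)\Big\}.$$

Compare this with a worker that sees one sketch. If $L^3<F(3L-2)$, a dimension count gives the noiseless sketch infinitely many inequivalent complex decompositions with $F$ terms.

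Noise imposes a second limit. Let $A,B,C$ be independent and uniformly distributed with orthonormal columns. Given the compression matrices, a sketch is equivalent to $\Pi(\mathcal X+\mathcal E)$ for an orthogonal projection $\Pi$ of rank $L^3$. Its mutual information with the factors is at most
$$\frac{\mathbb E\|\Pi\mathcal X\|_F^2}{2\sigma^2}=\frac{FL^3}{2\sigma^2n^3}.$$
When $\sigma^2n^3\gg L^2$, this is $o(1)$ per entry of the sketched factors.

Table 1 expresses these limits through the oversampling factor $\eta=TL/n$. Its last column assumes that $\eta$ and $n$ are large and $\sigma^2n$ is small. Joint processing multiplies both the admissible rank and the admissible noise power by $\eta$, in line with the experiments of [1].

TABLE 1: Rank and noise for tensors in $\mathsf M_\kappa$

| | Limit for one sketch | Sufficient for small joint error |
|---|---|---|
| Rank | $F\lesssim L^2$ | $F\ll\eta L^2$ |
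| Noise | $\sigma^2n^3\lesssim L^2$ | $\sigma^2n^3\ll\eta L^2$ |

## 4 Joint factorization for BTD

For the model (2), the competitors are the complex sums $\sum_{g=1}^F H'_g\circ c'_g$ with $\operatorname{rank}H'_g\le R$. We assume $k_C=F$ and set
$$\mu=k'_A+k'_B-F,\qquad D=F\big(R(I+J-R)+K-1\big).$$
The uniqueness condition from [15] that is used in [1] reads $\mu\ge2$. The following lemma replaces Lemma 2.

**Lemma 5.** Let $k_C=F$ and $\Bbbk_0=\mathbb Q(A,B,C)$. Let $\mathcal X'$ be a competitor, and put $s=\operatorname{sr}(\mathcal X-\mathcal X')$. If $\mu\ge6s+2$, then $\operatorname{td}(\mathcal X'/\Bbbk_0)\le80sD/\mu$.

**Theorem 6.** Let the real tensor (2) satisfy $k_C=F$ and $k'_A+k'_B\ge F+10240P$, and draw the sketches as in Theorem 3. Almost surely, $\mathcal X$ is the only competitor with these sketches if $TLMN>D$, and is not the only one if $TLMN<D$.

No relation between $R$ and the sketch dimensions is required. When $L,M\le R$, the rank constraint on the blocks is vacuous in each individual sketch. The sketches together still recover the blocks at the parameter count.

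## 5 Conclusions

Under Kruskal's condition with a margin, the individual sketches need not be identifiable, and only their total size matters. For well-conditioned cubical tensors, small Gaussian sketches also attain the optimal error in Gaussian noise, up to constants and exponentially small terms. It remains to find the right order of the margin, which lies between $L$ and $L^2$, to treat Hadamard sketches, and to determine when joint recovery is possible in polynomial time.

## Appendix

### A. Proof of Lemma 1

*Step 1: low-rank slices are rare.* For every field $\Bbbk'\supset\Bbbk$ and every vector $w$,
$$\operatorname{def}(w/\Bbbk')\ge s-2\operatorname{rank}\mathcal Z(\cdot,\cdot,w). \tag{12}$$
The tangent-space argument for this comes from [18], [19].

Let $r$ be the rank in (12), and let $\Omega$ be an irreducible component through $w$ of the locus where the rank is at most $r$. It is defined over the algebraic closure of $\Bbbk$, so $\operatorname{td}(w/\Bbbk')\le\dim\Omega$. Choose a smooth point $w_0\in\Omega$ at which $H=\mathcal Z(\cdot,\cdot,w_0)$ has the largest rank attained on $\Omega$.

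The rank is constant on $\Omega$ near $w_0$. Hence $\mathcal Z(\cdot,\cdot,\dot w)$ maps $\ker H$ into $\operatorname{im}H$ for every tangent vector $\dot w$. So $\mathcal Z$ vanishes on $(\operatorname{im}H)^\perp\times\ker H\times T_{w_0}\Omega$. This gives $s\le2r+K-\dim\Omega$, and (12) follows.

*Step 2: the case $s\ge8P$.* By symmetry assume $L=\ell$, so that $P=MN\ge LM,\ LN$. Write $v_j,w_k$ for the rows of $V,W$. Call $z\in\mathbb C^N$ *weak* if $\mathcal Z(\cdot,\cdot,W^{\mathsf T}z)$ has rank less than $3P$.

Let $z_1,\dots,z_m$ be a maximal independent set of weak vectors. Complete it to a basis with coordinate vectors indexed by a set $Q$ of size $N-m$. No nonzero vector supported on $Q$ is weak.

Over $\Bbbk(z_1,\dots,z_m)$, an invertible linear change turns $W$ into the vectors $W^{\mathsf T}z_i$ and the rows indexed by $Q$. The $z_i$ have $mN$ entries in all. By (12), (4) and (5),
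$$\operatorname{def}(W/\Bbbk)\ge m(s-6P)-mN\ge mP.$$

Let $E_j$ be the span of the vectors $\mathcal Z(\cdot,v_i,w_k)$ with $i<j$ and $k\in Q$. Then $\dim E_j\le P$. Call $j$ *bad* if the vectors $\mathcal Z(\cdot,v_j,w_k)$, $k\in Q$, are dependent modulo $E_j$.

For a bad $j$, some nonzero $z$ supported on $Q$ satisfies $\mathcal Z(\cdot,v_j,W^{\mathsf T}z)\in E_j$. Since $z$ is not weak, this places $v_j$ in a subspace of codimension at least $2P$, defined over $\Bbbk(W,v_1,\dots,v_{j-1},z)$. By (5),
$$\operatorname{def}(v_j/\Bbbk(W,v_1,\dots,v_{j-1}))\ge2P-N\ge P.$$

If there are $b$ bad indices, the vectors $\mathcal Z(\cdot,v_j,w_k)$ span at least $(M-b)(N-m)$ dimensions. Every row of $U$ annihilates this span. Thus (4) gives
$$\operatorname{def}(U,V,W/\Bbbk)\ge mP+bP+L(MN-mM-bN)\ge LMN.$$

*Step 3: the case $s<8P$.* Subsketches that use disjoint rows have superadditive deficiencies, by (4).

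If $s<8$, use the $\ell$ diagonal entries of the sketch. Each is a nonzero polynomial in its own three rows, so the deficiency is at least $\ell$.

Otherwise put $q=\lfloor s/8\rfloor$, so that $s/16\le q<P$. If $q<\ell^2$, apply Step 2 to $\lfloor\ell/h\rfloor$ disjoint cubical subsketches of side $h=\lfloor\sqrt q\rfloor$. The deficiency is at least $\ell h^2/2\ge\ell q/8$.

If $q\ge\ell^2$, increase two sides from $(\ell,\ell)$ towards $(M,N)$, one unit at a time. Their product at most doubles at each step, so we reach a pair with $q/2\le M'N'\le q$. Step 2 for an $\ell\times M'\times N'$ subsketch gives deficiency at least $\ell q/2$. Each of these bounds is at least $\ell s/128$. ∎

### B. Proof of Lemma 2

Take subspaces $\Lambda_i$ that witness the slice rank, and reduce each mode modulo $\Lambda_i$. The images of $\mathcal X$ and $\mathcal X'$ coincide. At most $s$ true terms become zero, because every Kruskal rank exceeds $s$. We show that at least $F-5s$ true terms have nonzero images equal to those of distinct terms of $\mathcal X'$.

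Consider the nonzero images of the true terms and of the negated terms of $\mathcal X'$. Split this multiset repeatedly until no part splits. The spans of the parts are independent, so each part sums to zero and has at least two elements.

If a part has true terms $G$ and competing terms $G'$, call $|G'|-|G|$ its *excess*. The excesses sum to at most $s$. There are three kinds of parts.

1. If $|G|\le1$, the excess is nonnegative. It is zero only for a matched pair, with $|G|=|G'|=1$.
2. Suppose $|G|>\mu/2$. The function
$$x\mapsto\min(x,k_A)+\min(x,k_B)+\min(x,k_C)-2x$$
is concave, equals $x$ on $[0,\mu]$, and equals $\mu$ at $F$. It is therefore at least $\min(x,\mu)$ on $[0,F]$. The reduction lowers the three dimensions by at most $s$ in total. By Theorem 2, the excess is at least $\mu/2-s-1>2s$.
3. Group the parts with $2\le|G|\le\mu/2$ into bundles of at most $\mu$ true terms, so that all bundles but at most one have more than $\mu/2$. Within a bundle, the true factors are independent in each mode. The dimensions lost by its parts therefore add up to at most $s$. By Theorem 2, a bundle with $b$ true terms has total excess at least $\sum(|G|-1)-s\ge b/2-s$. This exceeds $2s$ if $b>\mu/2$.

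The exceptional bundle has excess at least $-s$, and the total is at most $s$. So there is no part of the second kind and no other bundle.

Let the exceptional bundle have $b\ge0$ true terms, and let $u$ parts have $|G|=1$ and positive excess. Then $b/2-s+u\le s$, so $b+u\le4s$. Including the terms that became zero, at most $5s$ true terms are unmatched.

After rescaling, a matched term of $\mathcal X'$ has its factors in $a_f+\Lambda_1$, $b_f+\Lambda_2$ and $c_f+\Lambda_3$. Given the subspaces, it takes $s$ parameters. The subspaces take at most $s\max(I,J,K)$, and each unmatched term takes at most $D/F$. Since $I+J+K\ge2F+\mu$, we have $F\le D/F$. Therefore
$$\operatorname{td}(\mathcal X'/\Bbbk_0)\le sF+s\max(I,J,K)+5sD/F\le7sD/F\le7sD/\mu.\qquad∎$$

### C. Proof of Lemma 5

Write $H_f=A_fB_f^{\mathsf T}$. Normalize each nonzero $c'_g$ to have an entry equal to one, and take $H'_g=0$ if $c'_g=0$. Let the $\Lambda_i$ witness the slice rank. Note that $\mu\le k'_A,k'_B\le F$.

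*Step 1: comparing weights.* For $w\in\Lambda_3^\perp$, put $x(w)=C^{\mathsf T}w$ and $x'(w)=C'^{\mathsf T}w$. Let $\omega,\omega'$ be their numbers of nonzero entries. Sylvester's inequality and concavity give
$$\operatorname{rank}\mathcal X(\cdot,\cdot,w)\ge R\big(\min(\omega,k'_A)+\min(\omega,k'_B)-\omega\big)\ge R\min(\omega,\mu).$$
The same rank is at most $R\omega'+s$. Hence
$$\omega'+s<\mu\quad\Longrightarrow\quad\omega\le\omega'+s. \tag{13}$$
In particular, all vectors in $x(\ker x')$ have weight at most $s$, so this space has dimension at most $s$. The whole image of $x$ has dimension at least $F-s$.

*Step 2: matching the terms.* Choose $G\subset\{1,\dots,F\}$ so that restriction to $G$ maps the image of $x'$ isomorphically onto $\mathbb C^G$. For $g\in G$, choose $w_g\in\Lambda_3^\perp$ with $x'(w_g)|_G=e_g$.

The vectors $x(w_g)$ span at least $F-2s$ dimensions. A nonzero minor therefore gives a set $G_1\subset G$ of size $F-2s$ and an injection $\pi$ on $G_1$ with $\xi_g:=x(w_g)_{\pi(g)}\ne0$.

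Take a maximal family of disjoint pairs $\{\pi(g),f\}$ with $g\in G_1$ and $f\in\operatorname{supp}x(w_g)\setminus\{\pi(g)\}$. If it contained $3s+1$ pairs, a generic combination of the corresponding $w_g$ would have $\omega\ge6s+2$ and $\omega'\le5s+1$. This contradicts (13). So the union $Q$ of the pairs has at most $6s$ elements.

Put $G_2=\{g\in G_1:\pi(g)\notin Q\}$. Then $|G_2|\ge F-8s$, and maximality gives $\operatorname{supp}x(w_g)\subset\{\pi(g)\}\cup Q$ for $g\in G_2$. Let bars denote reduction modulo $\Lambda_1$ and $\Lambda_2$. Contracting both tensors with $w_g$ yields
$$\bar H'_g\in\xi_g\bar H_{\pi(g)}+\operatorname{span}\big(\{\bar H_f:f\in Q\}\cup\{\bar H'_h:h\notin G\}\big). \tag{14}$$

For $g\in G_2$, the vector $c'_g-c_{\pi(g)}/\xi_g$ annihilates $\ker x\cap\ker x'$ and every $w_h$ with $h\in G_2$. Together these span a subspace of codimension at most $s+s+8s$ in $\mathbb C^K$. All these differences therefore lie in one space $\Lambda_3^+$ of dimension at most $10s$.

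When $s=0$, we have just shown that the block terms are unique, and the lemma is trivial. Assume now that $s\ge1$.

*Step 3: lifting the blocks.* Let $\Lambda_1^+$ be the sum of $\Lambda_1$ and the column spaces of $H_f$, $f\in Q$, and $H'_h$, $h\notin G$. By (14) and Sylvester's inequality, for $g\in G_2$,
$$\rho_g:=R-\operatorname{rank}\bar H'_g\le\dim(\operatorname{im}A_{\pi(g)}\cap\Lambda_1^+)+\dim(\operatorname{im}B_{\pi(g)}\cap\Lambda_2).$$
Any $\mu$ true blocks are independent in each mode. So the sum of any $\mu$ of these bounds is at most $\dim\Lambda_1^++\dim\Lambda_2\le9sR$. Hence $\sum_g\rho_g\le18sRF/\mu$.

Given $\Lambda_1,\Lambda_2$ and $\bar H'_g$, choose matrices $Y,Z$ over their field of definition, with $R-\rho_g$ columns in $\Lambda_1^\perp$ and $\Lambda_2^\perp$ respectively, such that $Y^{\mathsf T}H'_gZ$ is the identity. The matrices $H'_gZ$ and $Y^{\mathsf T}H'_g$ are known modulo $\Lambda_1$ and $\Lambda_2$, so they take at most $Rs$ more parameters. The Schur complement $H'_g-(H'_gZ)(Y^{\mathsf T}H'_g)$ has rank at most $\rho_g$ and takes at most $\rho_g(I+J)$ parameters.

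*Step 4: counting.* The spaces $\Lambda_1,\Lambda_2,\Lambda_3^+$ take at most $s(I+J)+10sK$ parameters. The terms outside $G_2$ take at most $8sD/F$. Each $g\in G_2$ takes at most
$$(8s+1)+10s+Rs+\rho_g(I+J)\le20sR+\rho_g(I+J).$$
Since $I,J\ge\mu R$, we have $D/F\ge R(I+J)/2+K$ and $RF\le D/\mu$. The total is at most $(10+8+20+36)\,sD/\mu$. ∎

### D. Proofs of Theorems 3 and 6 and Corollary 1

*Sufficiency.* The field $\Bbbk_0$ is countable. So the entries of the compression matrices are almost surely algebraically independent over it. Suppose that a competitor $\mathcal X'\ne\mathcal X$ has the same sketches. Put $\Bbbk=\Bbbk_0(\mathcal X')$ and $s=\operatorname{sr}(\mathcal X-\mathcal X')$. By (4) and (5),
$$\sum_{t=1}^T\operatorname{def}(U_t,V_t,W_t/\Bbbk)\le\operatorname{td}(\mathcal X'/\Bbbk_0)\le D. \tag{15}$$

If $s\ge8P$, Lemma 1 makes the left side at least $TLMN>D$, a contradiction.

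If $s<8P$, the left side is at least $T\ell s/128>sD/(128P)$. For CPD, Lemma 2 bounds the middle term of (15) by $7sD/(900P)$. For BTD, Lemma 5 bounds it by $80sD/(10240P)$. Both bounds are at most $sD/(128P)$, again a contradiction.

*Necessity.* The factor matrices have $D+d$ entries, where $d=F(R^2+1)$ and $R=1$ for CPD. The complex factors that represent $\mathcal X$ form a set of dimension $d$. This follows from Theorem 1, or from Step 2 of Appendix C.

Every component of the complex solution set of the $TLMN$ sketch equations has dimension at least $D+d-TLMN$. This set is nonempty. If $TLMN<D$, it therefore contains a point that represents another tensor.

Now suppose that $A,B,C$ have full column rank. The rank of the Jacobian of the map from factors to sketches is unchanged by $(A,U_t)\mapsto(GA,U_tG^{-1})$ for invertible $G$, and likewise in the other modes. Triples of full column rank are dense, and each can be moved to the true triple in this way.

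Hence the largest rank over all factors and compression matrices is attained at the true factors, for almost all compression matrices. The rank is then locally constant. The real solutions near the true factors form a manifold of dimension greater than $d$, so some represent another real tensor. ∎

*Corollary 1.* The count above shows that $TL^3\ge D$ is necessary. So is $TL\ge n$, since otherwise a common null vector of the $U_t$ can be added to $a_1$.

For sufficiency, put $h=\min(L,\lfloor\sqrt{\gamma F/900}\rfloor)$. If $h\ge1$, each sketch contains $\lfloor L/h\rfloor$ subsketches of side $h$ on disjoint rows. Theorem 3 applies to these once $TLh^2/2>D$. This holds when $T$ is a large enough multiple of $T_0$.

If $h=0$, then $D\le2700n/\gamma$. Each sketch contributes at least $L$ to (15) through its diagonal entries, so $TL>D$ suffices. ∎

### E. Proof of Lemma 3

For unit vectors $a,b,c$, the quantity
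$$\zeta=\langle S_t\mathcal Z,S_t(a\circ b\circ c)\rangle=\mathcal Z(U_t^{\mathsf T}U_ta,\ V_t^{\mathsf T}V_tb,\ W_t^{\mathsf T}W_tc)$$
is observable and has mean $\mathcal Z(a,b,c)$. We have $U_t^{\mathsf T}U_ta=\alpha a+\sqrt{\alpha/L}\,g$. Here $\alpha\sim\chi^2_L/L$, and $g$ is an independent standard Gaussian vector in $a^\perp$. For $2\le p\le2L$, we have $\|\alpha-1\|_{L^p}\lesssim\sqrt{p/L}$.

Latała's bounds for Gaussian chaoses [20] state that, for independent standard Gaussian vectors and $p\ge2$,
$$\|\mathcal Z(g,b,c)\|_{L^p}\lesssim\sqrt p\,\|\mathcal Z\|,\qquad \|\mathcal Z(g,g',c)\|_{L^p}\lesssim\sqrt p\,\|\mathcal Z\|_{\rm u}+p\|\mathcal Z\|,$$
$$\|\mathcal Z(g,g',g'')\|_{L^p}\lesssim\sqrt p\,\|\mathcal Z\|_F+p\|\mathcal Z\|_{\rm u}+p^{3/2}\|\mathcal Z\|.$$
Restriction to subspaces increases none of these norms. Expanding $\zeta$ into eight terms gives
$$\|\zeta-\mathcal Z(a,b,c)\|_{L^p}\lesssim\nu(\mathcal Z)\sqrt{p/L},\qquad 2\le p\le2L. \tag{16}$$

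Form $q=\min(T,n)$ groups of $\lfloor T/q\rfloor$ sketches, and put $p=2n/q\in[2,2L]$. The mean of $\zeta$ over a group has $L^p$ error at most $\tau$, where $\tau\lesssim\nu(\mathcal Z)\sqrt{n/(TL)}$. For $q=T$ this is (16), and for $q=n$ it follows by averaging variances.

By Markov's inequality, a group errs by more than $e^{12}\tau$ with probability at most $e^{-12p}$. The median of the group means does so with probability at most $2^qe^{-6pq}\le2^ne^{-12n}$.

Compute these medians for all triples from a $1/10$-net of the sphere with at most $21^n$ points. All are accurate with probability at least $1-e^{-n}$. Let $\widehat{\mathcal Z}$ minimize the largest discrepancy from the medians. Then $|\widehat{\mathcal Z}-\mathcal Z|\le2e^{12}\tau$ on all net triples, and so $\|\widehat{\mathcal Z}-\mathcal Z\|\le4e^{12}\tau$. ∎

### F. Proof of Lemma 4

*Proof of (8).* Change coordinates in the first mode by the matrix whose rows are the $a_f^*$, followed by an orthonormal basis of their orthogonal complement. Do the same in the other modes. All norms and singular values change by bounded factors. Now $\mathcal X_0=\sum_fe_f\circ e_f\circ e_f$, and we may take $\Phi$ to list the entries in positions $(i,f,f)$, $(f,i,f)$ and $(f,f,i)$.

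Let $\mathcal Z'=[\![A',B',C']\!]\in\mathsf C$. The slice $B'\operatorname{diag}(A'^{\mathsf T}e_f)C'^{\mathsf T}$ is within $O(\varepsilon)$ of $e_fe_f^{\mathsf T}$ in operator norm, so its second singular value is $O(\varepsilon)$. Since $B'$ and $C'$ are well conditioned, all entries of $A'^{\mathsf T}e_f$ are $O(\varepsilon)$ except one, say in position $g$. Therefore
$$A'_{fg}\,b'_gc_g'^{\mathsf T}=e_fe_f^{\mathsf T}+O(\varepsilon).$$
The lines through $b'_g$ and $c'_g$ are thus within angle $O(\varepsilon)$ of $e_f$, and $f\mapsto g$ is a permutation. The same argument in the second mode controls $a'_g$. It gives the same permutation, because $c'_g$ determines $f$.

Reorder the terms and rescale by bounded factors so that $B'_{ff}=C'_{ff}=1$. All three factors of term $f$ are now $e_f+O(\varepsilon)$. Treat $\mathcal Z''$ likewise. Let $\delta A,\delta B,\delta C$ be the differences of the factor matrices, and let $\delta$ be their joint Frobenius norm. Then
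$$\mathcal Z'-\mathcal Z''=[\![\delta A,B',C']\!]+[\![A'',\delta B,C']\!]+[\![A'',B'',\delta C]\!].$$

Replace the primed matrices on the right by $E=[e_1,\dots,e_F]$, one at a time. Each replacement costs $O(\varepsilon)\delta$. For example,
$$\|[\![\delta A,B'-E,C']\!]\|_F\le\|C'\|_2\Big(\sum_f\|\delta a_f\|_2^2\,\|b'_f-e_f\|_2^2\Big)^{1/2}=O(\varepsilon)\delta .$$
The three resulting tensors have disjoint supports, since $\delta B_{ff}=\delta C_{ff}=0$. Their sum has norm $\delta$, and $\Phi$ lists all its nonzero entries. Hence $\|\mathcal Z'-\mathcal Z''\|_F\le(1+O(\varepsilon))\delta$ and $\|\Phi(\mathcal Z'-\mathcal Z'')\|_2\ge(1-O(\varepsilon))\delta$. This proves (8).

*Proof of (9).* Return to the original coordinates. For $\tilde x=U_t^{\mathsf T}U_tx$,
$$\mathbb E\,\tilde x\tilde x^{\mathsf T}=(1+1/L)\,xx^{\mathsf T}+(\|x\|_2^2/L)\,\mathrm{Id}.$$
Applying this in each mode gives, for $b,c$ of norm at most $\kappa$,
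$$\mathbb E\|(S_t^*S_t\mathcal Z)(\cdot,b,c)\|_2^2\lesssim\frac nL\Big(\|\mathcal Z(\cdot,b,c)\|_2^2+\frac{\|\mathcal Z(\cdot,b,\cdot)\|_F^2+\|\mathcal Z(\cdot,\cdot,c)\|_F^2}{L}+\frac{\|\mathcal Z\|_F^2}{L^2}\Big).$$
The bracket is $O(\nu(\mathcal Z)^2)$. Its sum over $(b,c)=(b_f^*,c_f^*)$ is also $O((1+F/L^2)\|\mathcal Z\|_F^2)$, because the matrices with columns $b_f^*$ and $c_f^*$ have operator norm at most $\kappa$. The other two modes are identical. ∎

### G. Proof of Theorem 4

Put $\rho^2=\|\mathcal E\|^2+n\nu(\mathcal E)^2/(TL)$. Both $\mathcal X$ and $\widehat{\mathcal X}$ lie in $\mathsf M_\kappa$, so their squared distance is always $O(F)$. We may therefore assume that $\rho$ and $T_0/T$ are below a small constant.

Since $\|\mathcal X\|\le\|\mathcal X\|_{\rm u}\lesssim1$ and $\|\mathcal X\|_F^2\lesssim F$, we have $n\nu(\mathcal X)^2/L\lesssim T_0$. By Lemma 3, with probability at least $1-e^{-n}$,
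$$\|\mathcal X_0-\mathcal X\|\lesssim\rho+\sqrt{T_0/T},$$
and then $\mathcal X\in\mathsf C$. The complementary event contributes $O(e^{-n})$ to (10). Condition on a first part for which $\mathcal X\in\mathsf C$.

By (8) and the choice of $\mathcal X_{j+1}$,
$$\|\mathcal X_{j+1}-\mathcal X\|_F\lesssim\|\Phi(\mathcal X_{j+1}-\mathcal X)\|_2\le2\|\Phi(\mathcal G_j-\mathcal X)\|_2 .$$
For a batch of size $b$,
$$\mathcal G_j-\mathcal X=\mathcal E+\frac1b\sum_t(S_t^*S_t-\mathrm{Id})(\mathcal X-\mathcal X_j+\mathcal E).$$
Given the earlier batches, the summands are independent and centered. Also $\|\Phi\mathcal E\|_2^2\lesssim F\|\mathcal E\|^2$.

Write $r_j=\mathbb E\|\mathcal X_j-\mathcal X\|_F^2$. Apply the first bound in (9) to $\mathcal X-\mathcal X_j$ and the second to $\mathcal E$. This gives
$$r_{j+1}\lesssim F\|\mathcal E\|^2+\frac{T_0}{b}\,r_j+\frac{nF\nu(\mathcal E)^2}{bL}. \tag{17}$$

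Choose $\lambda$ so that the coefficient of $r_j$, including the hidden constant, is at most $1/2$ in the second part. That part has $\gtrsim T/T_0$ batches, so at its end
$$r_j\lesssim Fe^{-\theta T/T_0}+F\|\mathcal E\|^2+\frac{nF\nu(\mathcal E)^2}{T_0L}.$$
One more use of (17), with $b=\lfloor T/3\rfloor$, proves (10).

For Gaussian noise, standard net bounds give $\mathbb E\|\mathcal E\|^2\lesssim\sigma^2n$ and $\mathbb E\|\mathcal E\|_{\rm u}^2\lesssim\sigma^2n^2$. Since $L\le n$, it follows that $\mathbb E\,\nu(\mathcal E)^2\lesssim\sigma^2n^3/L^2$. Together with the trivial bound, this proves (11). ∎

### H. Proof of Theorem 5

We use Assouad's method [21]. Condition on the measurement map. The data are equivalent to $\Pi(\mathcal X+\mathcal E)$, where $\Pi$ is an orthogonal projection of rank at most $m'=\min(m,n^3)$.

Draw $B,C$ independently and uniformly with orthonormal columns, and reveal them to the estimator. Let $A=A_0+\tau\Sigma/\sqrt n$, where $A_0$ has orthonormal columns and $\Sigma$ has independent random signs. Since $\mathbb E\|\Sigma\|_2\lesssim\sqrt n$, there is an absolute $\tau_0>0$ such that $\mathcal X\in\mathsf M_2$ with probability at least $7/8$ whenever $\tau\le\tau_0$. Take
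$$\tau^2=\min\{\tau_0^2,\ \sigma^2n^4/(4m')\}.$$

The Kullback–Leibler divergence between the laws of the data before and after flipping $\Sigma_{if}$ is
$$2\tau^2\|\Pi(e_i\circ b_f\circ c_f)\|_F^2/(n\sigma^2).$$
Its average over $i$, $B$ and $C$ is at most $2\tau^2m'/(\sigma^2n^4)\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

Any guess of $\Sigma$ therefore has at least $nF/4$ wrong signs in expectation. At least $nF/8$ of this expectation comes from the event $\mathcal X\in\mathsf M_2$.

Guess $\Sigma_{if}$ by the sign of $\langle\widehat{\mathcal X}-[\![A_0,B,C]\!],\,e_i\circ b_f\circ c_f\rangle$. These rank-one tensors are orthonormal, so each wrong sign adds at least $\tau^2/n$ to the squared error. The supremum of the risk is thus at least $\tau^2F/8$. Finally, $n^3/m'\ge(1+n^3/m)/2$. ∎
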